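\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{WGAN with an Exponentially Wide Generator\\ Can Still Have Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein GAN with an infinitely wide random feature generator is known to have no spurious stationary point whose range contains an open set. At finite width, a guarantee is known only when the discriminator has no more neurons than the data has dimensions. We show that this restriction cannot be lifted. For every atomless target on the real line, we construct an open set of three-neuron $\tanh$ discriminators with the following properties. With suitably scaled Gaussian generator features, a constant width suffices to attain zero loss, yet spurious strict local minima whose range contains a fixed interval persist, in a fixed ball, up to widths exponential in the latent dimension. With heavy-tailed features they exist at every large width $N$, and there can be $2^{N/\log N}$ of them.
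\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) fits a generator to data by training it against a discriminator \citep{goodfellow,arjovsky}. Once the discriminator is nonlinear in its input, the loss is non-convex even in the output layer of the generator. Experience with supervised learning suggests that widening the generator should remove the resulting bad local minima.

\citet{no} made this precise for a Wasserstein GAN (WGAN) built from two-layer networks with random hidden layers. Let $n$ be the dimension of the data and $N_d$ the width of the discriminator. For an infinitely wide generator, their Theorem~4 shows that all stationary points have zero loss if $N_d\le n$. Their Theorem~6 gives the same conclusion for $N_d>n$ at every stationary point whose range contains an open ball. Their Theorem~8 carries the first result over to finite width: if $N_d\le n$, then with high probability a given $\ell^1$ ball of parameters contains no spurious stationary point once the generator is wide enough. The case $N_d>n$ at finite width, which includes all of their experiments, is left open.

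In this work, we prove lower bounds for that case. We fix the target and a discriminator with as few as three neurons, and then let the generator grow. Spurious local minima that satisfy the range condition survive up to exponential width for Gaussian features, and at all large widths for other feature distributions that their theorem allows.

\subsection{Prior work}
Positive results for GAN training usually restrict one of the two networks. \citet{lei} treat one-layer generators. \citet{balaji} prove global convergence for a two-layer generator and a linear discriminator at a width polynomial in the latent dimension, and they ask how much overparameterization a random feature discriminator requires. They train the hidden layer on a finite latent sample, so their model differs from the one studied here.

For generators that move finitely many points directly, \citet{becker} construct stable bad equilibria with kernel discriminators. \citet{logarajah} show that if the masses of the points are also trained, then for the Gaussian kernel on the line and a compactly supported target, sufficiently many points make every local minimum nearly optimal. Our construction also starts from a stable configuration of point masses. A generator with a continuous latent variable can transfer mass between the points, however, and the difficulty is to show that a very wide one has no descent direction that does so.

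In supervised learning, spurious local minima have been constructed by \citet{auer} and \citet{safran}, and at arbitrary overparameterization by \citet{zimmermann}, among others. These examples involve trainable hidden weights. The known exponential width lower bounds for random features \citep{yehudai,hsu} concern approximation. In our examples approximation is not an obstacle, since three of the sampled neurons already attain zero loss.

Two of our tools are borrowed. Finding a local minimizer next to a stable piecewise constant limit is the strategy of \citet{kohn} for phase transition models. Splitting random features into a hypercontractive low-degree part and a nearly orthogonal high-degree part follows \citet{ghorbani} and \citet{mei}.

\subsection{Contribution}
Let $N$ be the number of random neurons in the generator and $k$ the latent dimension. When $N_d\le n$, we observe that the output bias alone excludes spurious stationary points, so neither a large width nor a ball is needed (Proposition~\ref{prop:small}).

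The main results show what happens just above this threshold. Take $n=1$ and any atomless target, for instance $\cN(0,1)$. Lemma~\ref{lem:disc} gives an open set of discriminators for each $N_d\ge3$ with the $\tanh$ activation, and for $N_d=2$ with another sigmoidal activation. This set does not depend on $k$, $N$ or the generator features. For these discriminators, with high probability, the number of spurious strict local minima is at least as follows.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Hidden weights and bias & Widths & Spurious local minima & \\
\midrule
$\cN(0,I_k)\otimes\cN(0,4k)$ & $N_0\le N\le e^{ck}$ & one, in a fixed ball & Theorem~\ref{thm:exp}\\
$\cN(0,I_{k+1})$ & $3\le N\le k^{c\log k}$ & $2N$ & Theorem~\ref{thm:iid}\\
Gaussian scale mixture & all large $N$ & $N/\log N$, in a fixed ball & Theorem~\ref{thm:heavy}\\
The same, with $k=1$ & all large $N$ & $2^{N/\log N}$ & Theorem~\ref{thm:heavy}\\
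\bottomrule
\end{tabular}
\end{center}
Each of these minima has a positive definite Hessian, loss at least $1/200$, and a range that contains a fixed interval. When $N_d\le3$, the global minimum is $0$. Section~\ref{sec:vector} transfers the examples to $n\ge2$.

We know of no earlier lower bound on the generator width in this model. The main technical ingredient is a comparison between the $L^4$ and $L^2$ norms that holds uniformly on the span of exponentially many steep neurons (Lemma~\ref{lem:span}).

\section{Problem setup}
We use the model of \citet{no}. The data $X\in\R^n$ has law $P_X$, and the latent vector $Z\in\R^k$ has an everywhere positive density. For a function $h$ on $\R^k$, we write $\|h\|_q$ for the $L^q$ norm of $h(Z)$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm. After this section, $n=1$ except in Sections~\ref{sec:small} and~\ref{sec:vector}.

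\subsection{Generator class}
The hidden parameters $(w_i,\tau_i)\in\R^{k\times n}\times\R^n$ are sampled IID from a continuous positive density and then frozen. The generator is
\[
g_\theta(z)=\theta_0+\sum_{i=1}^N\theta_i\phi_i(z),\qquad \phi_i(z)=\tanh(w_i^\intercal z+\tau_i),
\]
with trainable $\theta_0\in\R^n$ and $\theta_1,\dots,\theta_N\in\R$. This is the class in \citet[Theorem~8]{no} with total width $N_g=N+n$, where $n$ constant features play the role of $\theta_0$. Let $V$ be the linear space of all $g_\theta$.

The next lemma lets us identify $\theta$ with $g_\theta$ almost surely. We use the convention $\tanh(\infty\cdot t)=\sign t$.

\begin{lemma}\label{lem:indep}
Let $\ell_1,\dots,\ell_N\colon\R^k\to\R$ be affine functions whose zero sets are distinct hyperplanes, and let $R_i\in(0,\infty]$. Then $1,\tanh(R_1\ell_1),\dots,\tanh(R_N\ell_N)$ are linearly independent in $L^2$.
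\end{lemma}
\begin{proof}
A combination that vanishes in $L^2$ vanishes everywhere off the hyperplanes. Restrict it to a line that crosses them at distinct parameter values $\lambda_1,\dots,\lambda_N$. If $R_i=\infty$, the $i$-th term is the only one with a jump at $\lambda_i$, so its coefficient is zero. The remaining terms are meromorphic in the parameter, and only the $i$-th has poles with real part $\lambda_i$. Their coefficients therefore vanish too.
\end{proof}

\subsection{Discriminator class}
The discriminator is $\eta^\intercal\Psi$ with trainable $\eta\in\R^{N_d}$, where $\Psi$ has frozen coordinates $\psi_j(x)=\sigma(a_j^\intercal x+b_j)$. We call the activation $\sigma$ \emph{sigmoidal} if it is smooth, $\sigma'>0$, and $\sigma$ and its first three derivatives are bounded. For $n=1$, let $L\ge1$ be a common bound on $|\Psi|,|\Psi'|,|\Psi''|$ and $|\Psi'''|$.

\subsection{Adversarial loss}
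The generator minimizes
\[
J(g)=\sup_\eta\Big\{\eta^\intercal r(g)-\tfrac12|\eta|^2\Big\}=\tfrac12|r(g)|^2,
\qquad r(g)=\E\Psi(X)-\E\Psi(g(Z)).
\]
The optimal discriminator is $f_g=r(g)^\intercal\Psi$. These objects make sense for every measurable $g$ and depend only on the law $\nu$ of $g(Z)$, so we also write $J(\nu)$, $r(\nu)$ and $f_\nu$. The ascent-descent method of \citet{no} is stochastic gradient descent on $\theta\mapsto J(g_\theta)$. We call a stationary point of this function \emph{spurious} when its loss exceeds $\inf_VJ$.

\section{Discriminators with two wells}

\subsection{Small discriminator ($N_d\le n$)}\label{sec:small}
We first record that the width plays no role in the small discriminator case.

\begin{proposition}\label{prop:small}
If $a_1,\dots,a_{N_d}$ are linearly independent, then for every $N\ge0$, every stationary point has $J=0$.
\end{proposition}
\begin{proof}
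We have $\nabla_{\theta_0}J=-\sum_jr_j\,\E[\sigma'(a_j^\intercal g_\theta(Z)+b_j)]\,a_j$. The expectations are positive, so this gradient vanishes only if $r=0$.
\end{proof}

\subsection{Large discriminator ($N_d>n=1$)}
Fix an atomless $P_X$ on $\R$. Choose $t_0<t_1<t_2$ with $\PP(X\le t_j)=(2j+1)/16$, and set
\[
d=\tfrac15\min\{t_1-t_0,\,t_2-t_1\},\qquad I=(t_1+2d,\;t_2-d),\qquad C_X=|t_1|+t_2-t_1+2d+1.
\]

\begin{definition}
A \emph{trap} is a stationary point $\theta$ with positive definite Hessian such that $J(g_\theta)\ge1/200$ and the range of $g_\theta$ contains $I$. The problem is \emph{solvable} if some $g\in V$ has $J(g)\le1/1000$, with $J(g)=0$ in the case $N_d\le3$.
\end{definition}

In a solvable problem, every trap is a spurious strict local minimum and attracts an open set of parameters under gradient flow. We obtain traps and solvability from two conditions that involve only $\Psi$ and $P_X$.

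\begin{quote}
\textbf{(Two-well condition)} For each $p\in[0,3/5]$ there are $x_1\in[t_1,t_1+d]$ and $x_2\in[t_2,t_2+d]$ such that $\nu=(1-p)\delta_{x_1}+p\,\delta_{x_2}$ satisfies
\[
|r(\nu)|\ge1/9,\qquad f_\nu'(x_j)=0,\qquad f_\nu''(x_j)\le-1\qquad(j=1,2).
\]

\textbf{(Three-bit condition)} There is $\varepsilon_0>0$ such that the problem is solvable whenever $V$ contains three functions whose joint law is within Wasserstein-1 distance $\varepsilon_0$ of the uniform law on $\{0,1\}^3$.
\end{quote}

We call $\Psi$ \emph{bistable} if both conditions hold.

\begin{lemma}\label{lem:disc}
Let $P_X$ be any atomless law on $\R$.
\begin{enumerate}
\item[(i)] For $\sigma=\tanh$ and each $N_d\ge3$, the map $\Psi$ is bistable for a nonempty open set of weights $(a_j,b_j)_{j\le N_d}$.
\item[(ii)] For $\sigma=\tanh$, there is a density on $\R^2$ such that, for IID weights $(a_j,b_j)$, the map $\sqrt{3/N_d}\,\Psi$ is bistable with probability tending to $1$ as $N_d\to\infty$. Its constants $L$ and $\varepsilon_0$ do not depend on $N_d$.
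\item[(iii)] For some analytic sigmoidal $\sigma$, the conclusion of (i) holds with $N_d=2$.
\end{enumerate}
\end{lemma}

By (i), a Gaussian discriminator is bistable with a positive probability that does not depend on the generator. The normalization in (ii) multiplies $J$ by a constant and does not move its local minima.

\begin{proof}[Proof outline]
We center one neuron at each $t_j$ and make the last two much steeper than the first. The first neuron gives $f_\nu$ a negative slope on $[t_1,t_2+d]$. Each steep neuron reverses this slope on a short interval, at whose right end $f_\nu$ has a local maximum. For solvability, three fair bits can place mass $1/8$ near each $t_j$ and the rest further right, which matches the three quantiles. Appendix~\ref{app:disc} gives the full proof.
\end{proof}

\subsection{From step functions to traps}
For $p=0$, the two-well condition describes a locally optimal constant generator. Such a point is compatible with the infinite-width theory, because its range has no interior. For $p>0$, it describes a step function, which no generator in $V$ equals. The next lemma shows that a good approximation of this step function lies next to a trap, provided that $V$ cannot concentrate on sets of very small probability. We measure this by
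\[
K=\sup_{h\in V\setminus\{0\}}\frac{\|h\|_4}{\|h\|_2}.
\]

\begin{lemma}\label{lem:trap}
Assume the two-well condition, and let $1,\phi_1,\dots,\phi_N$ be linearly independent. There are $c_0,C_0>0$, depending only on $P_X$ and $L$, with the following property. Suppose that $p=\PP(Z\in A)\in(0,3/5]$ and that $v\in V$ satisfies
\[
\delta:=\|v-\one_A\|_2\le c_0\min\{K^{-2},\sqrt p\}.
\]
Let $x_1,x_2$ be given by the two-well condition for $p$. Then there is a trap $g$ with
\[
\|g-x_1-(x_2-x_1)v\|_2\le C_0\delta .
\]
\end{lemma}
\begin{proof}
Put $g^*=x_1+(x_2-x_1)\one_A$, $\bar g=x_1+(x_2-x_1)v$ and $\epsilon=\|\bar g-g^*\|_2=(x_2-x_1)\delta$. Since $v$ is continuous and $0<p<1$, we have $\epsilon>0$. For $g,h\in V$,
\[
\mathrm dJ(g)[h]=-\E[f_g'(g)h],\qquad
\mathrm d^2J(g)[h,h]=\big|\E[\Psi'(g)h]\big|^2-\E[f_g''(g)h^2].
\]
We have $|r(g)-r(g^*)|\le L\|g-g^*\|_2$ and $|r(g^*)|\le2L$. With $M=3L^2$, it follows that
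\[
\big\|f_g^{(m)}(g)-f_{g^*}^{(m)}(g^*)\big\|_2\le M\|g-g^*\|_2\qquad(m=1,2).
\]
The two-well condition says that $f_{g^*}'(g^*)=0$ and $f_{g^*}''(g^*)\le-1$. By Cauchy--Schwarz,
\[
|\mathrm dJ(\bar g)[h]|\le M\epsilon\|h\|_2,\qquad
\mathrm d^2J(g)[h,h]\ge\big(1-MK^2\|g-g^*\|_2\big)\|h\|_2^2 .
\]

Consider the compact ball $\{g\in V:\|g-\bar g\|_2\le5M\epsilon\}$. On this ball $\|g-g^*\|_2\le6M\epsilon$, so for small $c_0$ the Hessian is at least $\frac12\|h\|_2^2$. On its boundary,
\[
J(g)-J(\bar g)\ge-M\epsilon\cdot5M\epsilon+\tfrac14(5M\epsilon)^2>0 .
\]
The minimizer $g$ of $J$ over the ball is therefore interior, and it is stationary with positive definite Hessian.

For small $c_0$ we also have $|r(g)|\ge1/9-6LM\epsilon\ge1/10$, so $J(g)\ge1/200$. Finally, $1-p\ge2p/3$, so for small $c_0$ we have $\|g-g^*\|_2^2\le d^2\min\{p,1-p\}$. Hence $|g-g^*|\le d$ at some point of $A$ and at some point of its complement. By continuity, the range of $g$ contains $[x_1+d,x_2-d]\supset I$.
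\end{proof}

\section{Gaussian generator features}
In this section $Z\sim\cN(0,I_k)$. Let $\gamma$ be the standard normal density and $Q(\beta)=\int_\beta^\infty\gamma$. We use the standard facts that, for $\beta\ge0$,
\begin{equation}\label{eq:mills}
\gamma(\beta)\le(1+\beta)Q(\beta),\qquad Q(\beta)\le e^{-\beta^2/2},\qquad Q(\beta)e^{\beta^2/2}\text{ is decreasing}.
\end{equation}
We describe the $i$-th neuron by its slope, threshold and direction:
\[
s_i=|w_i|,\qquad\beta_i=|\tau_i|/s_i,\qquad u_i=-\sign(\tau_i)\,w_i/s_i .
\]
The function
\[
v_i(z)=\tfrac12\big(1+\tanh(s_i(u_i^\intercal z-\beta_i))\big)=\tfrac12\big(1-\sign(\tau_i)\phi_i(z)\big)
\]
belongs to $V$. It approximates the indicator of the half-space $A_i=\{z:u_i^\intercal z>\beta_i\}$, which has probability $p_i=Q(\beta_i)$. Indeed, at signed distance $x$ from the boundary the error is at most $e^{-2s_i|x|}$, while $\gamma(\beta_i+x)\le\gamma(\beta_i)e^{\beta_i|x|}$. If $s_i\ge\beta_i$, integration gives
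\begin{equation}\label{eq:sharp}
\|v_i-\one_{A_i}\|_2^2\le\|v_i-\one_{A_i}\|_1\le\frac{2\gamma(\beta_i)}{s_i}\le\frac{2(1+\beta_i)}{s_i}\,p_i .
\end{equation}
To apply Lemma~\ref{lem:trap}, it remains to bound $K$.

\begin{lemma}\label{lem:span}
There is an absolute constant $B\ge3$ with the following property. Let $D\ge1$ be an integer and $0<\mu\le1/8$. Suppose that
\[
|u_i^\intercal u_j|\le\mu\quad(i\ne j),\qquad N^2(4\mu)^{D+1}\le1,\qquad s_i\ge32(\beta_i+\sqrt D)\quad\text{for all }i.
\]
Put $m_i=B/p_i+B^D$. Then
\[
K^4\le\max_im_i,\qquad\text{and}\qquad|\theta|_1^2\le\Big(\sum_im_i\Big)\|g_\theta\|_2^2\quad\text{for all }\theta .
\]
\end{lemma}
\begin{proof}[Proof outline]
We split each element of $V$ at Hermite degree $D$. Hypercontractivity controls the low-degree part. The high-degree parts of different neurons behave like independent variables in their second and fourth moments. Since each neuron is steep, its high-degree part is not too small, and so the neurons cannot cancel one another. Appendix~\ref{app:span} gives the full proof.
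\end{proof}

\subsection{Exponential width}
We first take standard Gaussian weights and biases of the same order as $w_i^\intercal Z$, so that the thresholds $\beta_i$ are typically of order one. The trap comes from the neuron with the largest threshold.

\begin{theorem}\label{thm:exp}
Let $\Psi$ be bistable, and let $w_i\sim\cN(0,I_k)$ and $\tau_i\sim\cN(0,4k)$ be independent. For every $\zeta>0$ there are $c>0$ and $N_0$, independent of $k$, such that the following holds whenever $N_0\le N\le e^{ck}$. With probability at least $1-\zeta$, the problem is solvable and has a trap with $|\theta|_1\le C_X$.
\end{theorem}
\begin{proof}
We choose $c$ small and then $N_0$ large. Note that $k\ge(\log N)/c$ is then large as well. Let $\mu=1/(4B^2)$, and let $*$ be the index with the largest threshold.

\textbf{Step 1.} \emph{Typical features.} By concentration of the Gaussian norm and of the uniform measure on the sphere, the event
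\begin{equation}\label{eq:typical}
0.9\sqrt k\le s_i\le1.1\sqrt k\quad\text{for all }i,\qquad|u_i^\intercal u_j|\le\mu\quad\text{for all }i\ne j
\end{equation}
fails with probability $O(N^2e^{-c_1k})$, where $c_1>0$ is absolute. We take $c\le c_1/4$. Since $\max_i|\tau_i|/\sqrt{8k\log N}\to1$ in probability, with probability tending to $1$ we also have
\begin{equation}\label{eq:top}
2\sqrt{\log N}\le\beta_*\le4\sqrt{\log N},\qquad\text{and hence}\qquad p_*\le N^{-2}.
\end{equation}
The three neurons with the smallest $|\tau_i|$ are selected independently of the $w_i$. In probability, their thresholds and the inner products of their directions tend to $0$, and their slopes tend to $\infty$. The joint law of the corresponding $v_i$ thus tends to the uniform law on $\{0,1\}^3$. For large $N_0$, with probability at least $1-\zeta/2$, the problem is solvable and \eqref{eq:typical} and \eqref{eq:top} hold.

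\textbf{Step 2.} \emph{The largest term dominates $\sum_i1/p_i$.} Condition on weights $w_i$ that satisfy \eqref{eq:typical}. Then $\beta_i=\varsigma_i|G_i|$, where the $G_i$ are independent standard normals and $\varsigma_i^2=4k/s_i^2\ge3$. For $y>0$ and $x=y/\varsigma_i$,
\begin{align*}
\E\big[e^{(\beta_i^2-y^2)/2}\one_{\{\beta_i<y\}}\big]
&=2\gamma(x)\int_0^xe^{-(\varsigma_i^2-1)(x^2-t^2)/2}\,dt
\le2\gamma(x)\int_0^xe^{-x(x-t)}\,dt\\
&\le2\gamma(x)\min\{x,1/x\}\le4Q(x)=2\,\PP(\beta_i>y).
\end{align*}
By \eqref{eq:mills}, $p_*/p_i\le e^{(\beta_i^2-\beta_*^2)/2}$. Taking $y=\max_{j\ne i}\beta_j$, which is independent of $\beta_i$, we obtain
\[
\E\sum_i\frac{p_*}{p_i}\le1+2\sum_i\PP\Big(\beta_i>\max_{j\ne i}\beta_j\Big)=3 .
\]
Outside a further event of probability $\zeta/2$, we therefore have $\sum_i1/p_i\le6/(\zeta p_*)$.

\textbf{Step 3.} \emph{The trap.} Let $D=\lfloor\log N/\log B\rfloor\ge1$, so that $B^D\le N<B^{D+1}$ and $N^2(4\mu)^{D+1}\le1$. We have $\beta_i+\sqrt D\le5\sqrt{\log N}\le5\sqrt{ck}$, so Lemma~\ref{lem:span} applies for small $c$. With $\Gamma=6B/\zeta+1$, Step~2 and \eqref{eq:top} give
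\[
K^4\le\sum_im_i\le\frac{6B}{\zeta p_*}+N^2\le\frac{\Gamma}{p_*}.
\]
By \eqref{eq:sharp}, the error $\delta=\|v_*-\one_{A_*}\|_2$ satisfies $\delta^2\le12\sqrt c\,p_*$. Thus $K^4\delta^2\le12\Gamma\sqrt c$, and for small $c$, Lemma~\ref{lem:trap} gives a trap $\theta$.

Let $\bar\theta$ be the parameter of $x_1+(x_2-x_1)v_*$. Then $|\bar\theta|_1\le|x_1|+x_2-x_1\le C_X-1$. By Lemma~\ref{lem:span},
\[
|\theta-\bar\theta|_1^2\le\frac{\Gamma}{p_*}\,C_0^2\delta^2\le12C_0^2\Gamma\sqrt c ,
\]
which is at most $1$ for small $c$.
\end{proof}

\subsection{Two traps for every neuron}
The trap in Theorem~\ref{thm:exp} covers the interval $I$, but it reaches the second well only rarely. We now sample the weights and the bias with a common variance, as in the sampling experiments of \citet{no}. In this case every neuron produces two traps, and each of them splits its mass evenly between the wells.

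\begin{theorem}\label{thm:iid}
There is an absolute constant $c>0$ with the following property. Let $\Psi$ be bistable, fix $\varsigma>0$, and let $(w_i,\tau_i)\sim\cN(0,\varsigma^2I_{k+1})$. As $k\to\infty$, uniformly over $3\le N\le k^{c\log k}$, with probability $1-o(1)$ the problem is solvable and has $2N$ distinct traps, each of which puts mass $1/2+o(1)$ on either side of $I$.
\end{theorem}
\begin{proof}
Let $c=1/(32\log B)$ and $\mu=k^{-1/4}/4$. With probability $1-O(N^2e^{-\Omega(\sqrt k)})$, we have $s_i\ge0.9\varsigma\sqrt k$, $\beta_i\le k^{-1/4}$ and $|u_i^\intercal u_j|\le\mu$ for all $i\ne j$. On this event $p_i=1/2-o(1)$, and the functions $v_1,v_2,v_3$ show that the problem is solvable.

For large $k$, Lemma~\ref{lem:span} applies with $D=\lceil8\log N/\log k\rceil\le8c\log k+1$ and gives $K^4=O(k^{1/4})$. By \eqref{eq:sharp}, $\|v_i-\one_{A_i}\|_2^2=O(k^{-1/2})$. Lemma~\ref{lem:trap} therefore applies to each of the $2N$ pairs $(A,v)=(A_i,v_i)$ and $(A,v)=(A_i^c,1-v_i)$.

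The trap obtained from $A$ is within $o(1)$ of $x_1+(x_2-x_1)\one_A$ in $L^2$. Outside a set of probability $o(1)$, it lies above $I$ on $A$ and below $I$ on $A^c$. Any two of the $2N$ sets differ on a set of probability at least $1/2-o(1)$, so the traps are distinct.
\end{proof}

\section{Heavy-tailed generator features}
In \citet[Theorem~8]{no}, the dimensions, the radius of the ball and a continuous positive feature density are fixed, and the width then tends to infinity. With this order of quantifiers, no width need suffice for a large discriminator.

We use features $(w_i,\tau_i)=R_i\xi_i$, where $\xi_i\sim\cN(0,I_{k+1})$, the scales $R_i\ge1$ are IID, and all these variables are independent. Every such mixture has a continuous positive density.

\begin{theorem}\label{thm:heavy}
For every $k\ge1$ and every positive latent density, there is a law for the scales $R_i$ with the following property. If $\Psi$ is bistable, then almost surely, for all sufficiently large $N$, the problem is solvable and has at least $N/\log N$ traps with $|\theta|_1\le C_X$. If $k=1$, it has at least $2^{N/\log N}$ traps in total.
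\end{theorem}
\begin{proof}
\textbf{Step 1.} \emph{A bound that does not depend on the scales.} Let $\ell_i(z)=\xi_i^\intercal(z,1)$, so that $\phi_i=\tanh(R_i\ell_i)$. Fix $\xi_1,\dots,\xi_N$. By dominated convergence, $\|g_\theta\|_2$ is a continuous function of $(\theta,R_1,\dots,R_N)$ on the compact set $\{|\theta|_1=1\}\times[1,\infty]^N$. For almost all $\xi_1,\dots,\xi_N$, it is positive there by Lemma~\ref{lem:indep}. Write its minimum as $1/\Lambda_N$. Since $\|g_\theta\|_4\le|\theta|_1$, for every choice of scales we have
\[
|\theta|_1\le\Lambda_N\|g_\theta\|_2,\qquad1\le K\le\Lambda_N .
\]

\textbf{Step 2.} \emph{The law of the scales.} Let $\rho_N>0$ be the smallest probability of a cell of the hyperplane arrangement $\{\ell_i=0\}_{i\le N}$. Let $e_N(T)=\max_{i\le N}\|\tanh(T\ell_i)-\sign\ell_i\|_2$, which decreases to $0$ as $T\to\infty$. The quantities $\Lambda_N$, $\rho_N$ and $e_N$ depend only on the $\xi_i$. We can therefore choose deterministic numbers $1\le T_2<T_3<\dots$ such that
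\begin{equation}\label{eq:TN}
e_N(T_N)\le N^{-2}\min\{\Lambda_N^{-2},\sqrt{\rho_N}\}
\end{equation}
with probability at least $1-N^{-2}$. Let $R_i$ take values in $\{T_N\}_{N\ge2}$, with $\PP(R_i\ge T_N)=\min\{1,3/\log N\}$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely for all large $N$, inequality \eqref{eq:TN} holds and the set $S=\{i\le N:R_i\ge T_N\}$ has at least $2N/\log N$ elements.

\textbf{Step 3.} \emph{Counting traps.} Suppose that $0<\PP(Z\in A)\le1/2$ and that, almost everywhere,
\[
\one_A=\alpha_0+\sum_{i\in S}\alpha_i\sign\ell_i,\qquad\alpha_i\in\{0,\pm\tfrac12\}\quad(i\in S).
\]
Then $\PP(Z\in A)\ge\rho_N$. By \eqref{eq:TN}, the function $v=\alpha_0+\sum_{i\in S}\alpha_i\phi_i$ satisfies
\[
\|v-\one_A\|_2\le N^{-1}\min\{\Lambda_N^{-2},\sqrt{\rho_N}\}.
\]
For $N\ge1/c_0$, Lemma~\ref{lem:trap} gives a trap. By Step~1, its parameter is within $\ell^1$ distance $C_0/N$ of the parameter of $x_1+(x_2-x_1)v$. Since $x_2-x_1\ge4d$, for large $N$ the trap determines the set $\{i\in S:\alpha_i\ne0\}$.

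For each $i\in S$, we may take $A$ to be a side of $\{\ell_i=0\}$ with probability at most $1/2$. This gives $|S|$ traps with $|\theta|_1\le C_X$. If $k=1$, the zeros of the $\ell_i$ indexed by any nonempty subset of $S$ cut the line into intervals. One of the two unions of alternate intervals has probability at most $1/2$, and we may take it as $A$. This gives $2^{|S|}-1$ traps.

\textbf{Step 4.} \emph{Solvability.} Since $Z$ has a density, there are three functions of $Z$ that are independent fair bits. Finite $\tanh$ networks are dense in $L^1$ of any finite measure \citep[Theorem~1]{hornik}. Each neuron depends continuously in $L^1$ on its parameters, and the sequence $(w_i,\tau_i)$ is almost surely dense in $\R^{k+1}$. Hence the $L^1$ distance from each of the three bits to $V$ tends to $0$, and the three-bit condition applies.
\end{proof}

\section{Vector outputs}\label{sec:vector}
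Let $2\le n<k$, and suppose that the first marginal of $P_X$ is atomless. Sample the $n$ coordinates of each $\phi_i$ independently from one of the distributions above. The first coordinates of the data and of the features define a scalar problem. Take a bistable discriminator for that problem, and add the neurons $\sigma(x^{(l)})$ for $l=2,\dots,n$, where $x^{(l)}$ is the $l$-th coordinate of $x$. By Lemma~\ref{lem:disc}, we can arrange $N_d=n+2$ with $\tanh$, or $N_d=n+1$ with another sigmoidal activation.

\begin{proposition}\label{prop:vector}
The vector problem has the same infimum as the scalar problem. Almost surely, every trap of the scalar problem extends to a stationary point of the vector problem with the same loss, a positive definite Hessian, and a range that contains an open ball of $\R^n$. Traps with $|\theta|_1\le C_X$ extend to points in a ball that does not depend on $k$ or $N$.
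\end{proposition}
\begin{proof}
The loss is the scalar loss plus $\frac12\sum_{l\ge2}\hat r_l^{\,2}$, where $\hat r_l$ is the residual of the $l$-th added neuron. This residual has a strictly negative derivative in the $l$-th output bias and does not depend on the other biases. It vanishes at exactly one value of that bias, which lies within $\sum_{i\ge1}|\theta_i|$ of $\sigma^{-1}(\E\sigma(X^{(l)}))$. Using $\hat r_2,\dots,\hat r_n$ as coordinates in place of these biases proves every claim except the one about the range.

A trap is nonconstant, so $\theta_i\ne0$ for some $i\ge1$. Almost surely, any $n+1$ of the columns of $w_1,\dots,w_N$ are linearly independent. Consider the complex affine space of those $z\in\mathbb C^k$ for which every coordinate of $w_i^\intercal z+\tau_i$ equals $\pi\sqrt{-1}/2$. The poles of the other neurons meet it in countably many proper affine subspaces. It thus contains a point $z_*$ near which all the other neurons are holomorphic.

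Choose a real matrix $H$ with $w_i^\intercal H=I_n$. Near $z_*$, the Jacobian $g_\theta'$ satisfies
\[
g_\theta'(z)H=\theta_i\diag\big(\sech^2(w_i^\intercal z+\tau_i)\big)+O(1),
\]
and every diagonal entry diverges as $z\to z_*$. The meromorphic function $\det(g_\theta'H)$ is therefore not identically zero, so it is nonzero at some real point. At that point $g_\theta$ is a submersion.
\end{proof}

These minima are nondegenerate, so they persist under small changes of the discriminator weights. Unlike in the case $n=1$, the size of the change that we can allow depends on the generator.

\section{Conclusion}
We have shown that the hypothesis $N_d\le n$ in the finite-width theorem of \citet{no} cannot be removed, even if one adds the range condition that suffices at infinite width. Under that hypothesis, the output bias alone excludes spurious stationary points. Without it, a fixed discriminator with two or three neurons can force the width to be exponential in the latent dimension for Gaussian features, and it can defeat every large width for heavy-tailed features.

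Our results concern the existence of traps, and they do not estimate how often training from a random initialization reaches one. The probability that a Gaussian discriminator is bistable may be small, and the scale distribution in Theorem~\ref{thm:heavy} is not explicit. We also do not know whether, for Gaussian features and fixed $k$, some finite width removes all traps.

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}
We use the Poincar\'e--Miranda theorem in the following form.

\begin{theorem}[see {\citealp{kulpa}}]\label{thm:pm}
Let $F$ be a continuous map from a closed box in $\R^m$ to $\R^m$. Suppose that each $F_j$ is positive on the face where the $j$-th coordinate is smallest and negative on the opposite face. Then $F$ has a zero.
\end{theorem}

In this proof we index the neurons from $0$. We start from
\[
\psi_0(x)=\tanh(a_0(x-t_0)),\qquad\psi_j(x)=\tanh(a(x-t_j))\quad(j=1,2).
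\]
Since $P_X$ is atomless, $\E\psi_j(X)\to(7-2j)/8$ as the slope of $\psi_j$ tends to infinity.

\textbf{Step 1.} \emph{Three bits.} Let $Y_1,Y_2,Y_3$ be independent fair bits. For $y$ in the cube $\prod_{j=0}^2[t_j-d,t_j+d]$, let $\nu_y$ be the law of
\begin{equation}\label{eq:bits}
y_0+(y_1-y_0)Y_1+(y_2-y_0)Y_2+(t_2+d-y_0)Y_3 .
\end{equation}
Its eight equally likely values are $y_0,y_1,y_2$ and five numbers that are at least $t_2+d$. Apart from $y_j$, exactly $j$ of them are at most $t_j-d$, and the other $7-j$ are at least $t_j+d$. Hence, as the slope of $\psi_j$ grows,
\begin{equation}\label{eq:cube}
r_j(\nu_y)=-\tfrac18\psi_j(y_j)+o(1)
\end{equation}
uniformly on the cube. For large slopes we obtain
\begin{equation}\label{eq:cubesign}
r_j(\nu_y)>\tfrac1{16}\quad\text{if }y_j=t_j-d,\qquad r_j(\nu_y)<-\tfrac1{16}\quad\text{if }y_j=t_j+d .
\end{equation}
Fix $a_0$ so large that \eqref{eq:cubesign} holds for $j=0$ and $\E\psi_0(X)-\psi_0(t_1)\le-1/10$. From now on, limits are taken as $a\to\infty$.

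\textbf{Step 2.} \emph{Two wells.} Let $p\in[0,3/5]$, let $x_j=t_j+\lambda_j/a$ with $\lambda_j\in[0,ad]$, and let $\nu=(1-p)\delta_{x_1}+p\,\delta_{x_2}$. Write $r=r(\nu)$ and $f=f_\nu$. The functions $\psi_1-1$ at $x_2$ and $\psi_2+1$ at $x_1$ are $O(e^{-ad})$, together with their first two derivatives. Uniformly in $p,x_1,x_2$, we thus have $r_0\le-1/10$ and
\begin{equation}\label{eq:res}
r_1=(1-p)(1-\tanh\lambda_1)-\tfrac38+o(1),\qquad
r_2=\tfrac38+1-p-p\tanh\lambda_2+o(1)\ge\tfrac7{40}+o(1).
\end{equation}
Using $\psi_j''(x_j)=-2a\tanh(\lambda_j)\psi_j'(x_j)$, we also have, for $j=1,2$,
\begin{align}
f'(x_j)&=r_0\psi_0'(x_j)+a\,r_j\sech^2\lambda_j+o(1),\label{eq:f1}\\
f''(x_j)+2a\tanh(\lambda_j)f'(x_j)&=r_0\big(\psi_0''(x_j)+2a\tanh(\lambda_j)\psi_0'(x_j)\big)+o(1).\label{eq:f2}
\end{align}

Restrict to the box $\lambda_1\in[1/20,1]$, $\lambda_2\in[1,ad]$. At $\lambda_1=1/20$ we have $r_1\ge0.4\cdot0.95-0.375+o(1)=0.005+o(1)$, so $f'(x_1)\to+\infty$. At $\lambda_1=1$ we have $r_1\le0.24-0.375+o(1)$, so $f'(x_1)\to-\infty$. At $\lambda_2=1$ we have $f'(x_2)\to+\infty$. At $\lambda_2=ad$ we have $f'(x_2)\le-\psi_0'(t_2+d)/10+o(1)$. Moreover, $\psi_0'$ has a positive minimum on $[t_1,t_2+d]$, so \eqref{eq:f2} tends to $-\infty$ uniformly on the box.

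We can therefore fix $a$ so that \eqref{eq:cubesign} holds and, for all $p\in[0,3/5]$ and $j=1,2$,
\begin{equation}\label{eq:box}
\begin{gathered}
f'(x_j)>0\text{ where $x_j$ is smallest},\qquad f'(x_j)<0\text{ where $x_j$ is largest},\\
f''(x_j)+2a\tanh(\lambda_j)f'(x_j)<-1\quad\text{and}\quad|r|>1/9\quad\text{on the whole box}.
\end{gathered}
\end{equation}
By Theorem~\ref{thm:pm}, these inequalities imply the two-well condition.

\textbf{Step 3.} \emph{Proof of (i).} Add $N_d-3$ neurons with $(a_j,b_j)=(0,0)$, which vanish identically. Keep the box, the cube and the multipliers $2a\tanh\lambda_j$ fixed, and perturb all the discriminator weights. Both \eqref{eq:cubesign} and \eqref{eq:box} are strict inequalities on compact sets, between functions that are jointly continuous in the weights and the remaining variables. They therefore hold on an open set of weights, which gives the two-well condition there.

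Now replace the bits in \eqref{eq:bits} by three functions in $V$ whose joint law is within distance $\varepsilon_0$ of theirs. The result is an element of $V$, and its residual differs from $r(\nu_y)$ by $O(L\varepsilon_0)$. For small $\varepsilon_0$ the signs in \eqref{eq:cubesign} are preserved, so Theorem~\ref{thm:pm} gives $y$ with $r_0=r_1=r_2=0$. If the open set and $\varepsilon_0$ are small enough, the added neurons contribute at most $1/1000$ to $J$. This proves the three-bit condition.

\textbf{Step 4.} \emph{Proof of (ii).} Sample $(a_j,b_j)$ uniformly from three disjoint discs of a common small radius, centered at the weights of $\psi_0,\psi_1,\psi_2$. With probability tending to $1$, each disc receives a fraction $1/3+o(1)$ of the neurons. For $\sqrt{3/N_d}\,\Psi$, each of $f'$, $f''$ and $|r|^2$ equals three times an average over the neurons of a continuous function of their weights. These quantities are thus uniformly close to their three-neuron values, and \eqref{eq:box} holds. The constant $L$ stays bounded. At a point $y$ where the three-neuron loss of $\nu_y$ is zero, the new loss is at most $1/2000$ if the discs are small. The three-bit condition follows with a fixed $\varepsilon_0$.

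\textbf{Step 5.} \emph{Proof of (iii).} We again let $a\to\infty$. Take
\[
\sigma(t)=0.9\tanh t+0.1\tanh\big(t+a(t_2-t_1)\big),
\]
and use the two neurons
\[
\tilde\psi_0(x)=\sigma(a_0(x-t_0)),\qquad\tilde\psi(x)=\sigma(a(x-t_2))=0.1\,\psi_1(x)+0.9\,\psi_2(x).
\]
The difference $\tilde\psi_0-0.9\psi_0-0.1$ tends to $0$ pointwise and boundedly, and on compact sets its first two derivatives are $O(e^{-ad})$. The two residuals are therefore $\tilde r_0=0.9r_0+o(1)$ and $\tilde r=0.1r_1+0.9r_2$. For the laws in Step~2, \eqref{eq:res} gives
\[
\tilde r\ge-0.1\cdot\tfrac38+0.9\cdot\tfrac7{40}+o(1)=0.12+o(1).
\]
Equations \eqref{eq:f1} and \eqref{eq:f2} hold with $(r_0,r_1,r_2)$ replaced by $(0.9\tilde r_0,\,0.1\tilde r,\,0.9\tilde r)$. Both wells now behave as the second well did in Step~2, so \eqref{eq:box} holds on the box $\lambda_1,\lambda_2\in[1,ad]$ for large $a$.

For the three-bit condition, fix $y_1=t_1$. Then $r_1(\nu_y)=o(1)$ by \eqref{eq:cube}, and $(\tilde r_0,\tilde r)$ has the signs required by Theorem~\ref{thm:pm} as a function of $(y_0,y_2)$. We fix a large $a$ and conclude as in Step~3. \qed

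\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}
Norms of functions on $\R$ are taken with respect to $\gamma$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$. For $|\rho|\le1$, let $U_\rho F(x)=\E F(\rho x+\sqrt{1-\rho^2}\,G)$, where $G$ is standard Gaussian. This operator multiplies the Hermite component of degree $m$ by $\rho^m$.

\begin{theorem}[{\citealp{nelson}}]\label{thm:nelson}
For the standard Gaussian measure in any dimension, $\|U_{1/\sqrt3}F\|_4\le\|F\|_2$. In particular, $\|P\|_4\le3^{D/2}\|P\|_2$ for every polynomial $P$ of degree at most $D$.
\end{theorem}

We first treat a single neuron.

\begin{lemma}\label{lem:one}
Let $\beta\ge0$, $D\ge1$ and $s\ge32(\beta+\sqrt D)$. Put $p=Q(\beta)$, $v(t)=\frac12(1+\tanh(s(t-\beta)))$ and $\chi=v-\Pi v$. For an absolute constant $B_1$,
\[
\max\left\{\frac1{\|\chi\|_2^2},\ \frac{\|\chi\|_4^4}{\|\chi\|_2^4}\right\}\le\frac{B_1}p+B_1^D .
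\]
\end{lemma}
\begin{proof}
Let $H=\one_{(\beta,\infty)}$. By \eqref{eq:sharp}, $\|v-H\|_2^2\le\|v-H\|_1\le p/16$. Hence $\|v\|_2\ge\frac34\sqrt p$, and $\|v\|_q^q\le2p$ for all $q\ge1$.

\emph{Case 1: $p\le2^{-11}9^{-D}$.} By H\"older's inequality and Theorem~\ref{thm:nelson},
\[
\|\Pi v\|_2^2=\langle v,\Pi v\rangle\le\|v\|_{4/3}\|\Pi v\|_4\le(2p)^{3/4}\,3^{D/2}\|\Pi v\|_2 .
\]
It follows that $\|\Pi v\|_2\le3^{D/2}(2p)^{3/4}\le\frac14\sqrt p$ and $\|\Pi v\|_4\le3^D(2p)^{3/4}\le(2p)^{1/4}$. Thus $\|\chi\|_2^2\ge p/4$ and $\|\chi\|_4^4\le32p$, and both quantities in the lemma are at most $512/p$.

\emph{Case 2: $p>2^{-11}9^{-D}$.} Here $\beta\le5\sqrt D$ by \eqref{eq:mills}, and $\|\chi\|_4\le1+3^{D/2}$. It suffices to show that $\|\chi\|_2\ge e^{-O(D)}$. Let $h=1/\sqrt D$ and define
\[
\Delta F(x)=\binom{2D}D^{-1}\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}F(x+jh).
\]
This difference operator has order $2D$, so it annihilates $\Pi v$. Its coefficients are symmetric in $j$, have absolute value at most $1$, and sum to $0$. The central one equals $1$, so those with $j\ge0$ sum to $1/2$.

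Let $x\in[\beta+h/4,\,\beta+3h/4]$. Then $\Delta H(x)=1/2$. Since $sh\ge32$,
\[
|\Delta(v-H)(x)|\le\sum_je^{-2s|x+jh-\beta|}\le\frac{2e^{-sh/2}}{1-e^{-2sh}}\le\frac14 .
\]
Therefore $\sum_j|\chi(x+jh)|\ge|\Delta\chi(x)|=|\Delta v(x)|\ge1/4$. We integrate this over $x$. The translated intervals are disjoint and lie in $[-7\sqrt D,7\sqrt D]$, so
\[
\frac h8\le\int_{|t|\le7\sqrt D}|\chi(t)|\,dt\le\frac{\|\chi\|_2}{\gamma(7\sqrt D)} .
\]
This is the required bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\chi_i$ be the function in Lemma~\ref{lem:one} for $(s_i,\beta_i)$, and put $\Xi_i=\chi_i(u_i^\intercal Z)$. We can write
\[
g_\theta(Z)=P(Z)+W,\qquad W=\sum_{i=1}^N\alpha_i\Xi_i,\qquad|\alpha_i|=2|\theta_i|,
\]
where $P$ is a polynomial of degree at most $D$. Each $\Xi_i$ is orthogonal to all such polynomials. Hence $\|P\|_2$ and $\|W\|_2$ are both at most $\|g_\theta\|_2$.

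\textbf{Step 1.} \emph{The second moment.} The function $\chi_i$ has Hermite components only in degrees above $D$. For $i\ne j$, this gives $|\E\,\Xi_i\Xi_j|\le\mu^{D+1}\|\chi_i\|_2\|\chi_j\|_2$. Since $N\mu^{D+1}\le1/2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:second}
\sum_i\alpha_i^2\|\chi_i\|_2^2\le2\|W\|_2^2\le2\|g_\theta\|_2^2 .
\end{equation}

\textbf{Step 2.} \emph{The fourth moment.} Put $q_i=|\alpha_i|\,\|\chi_i\|_4$, and expand $\E W^4$ over quadruples of indices. By H\"older's inequality, the quadruples in which no index occurs exactly once contribute at most $3(\sum_iq_i^2)^2$.

In any other quadruple, choose an index $i$ that occurs once. The directions of the other indices, of which there are at most three, have a Gram matrix with smallest eigenvalue at least $1-2\mu$. The projection of $u_i$ onto their span thus has a length $\rho$ with
\[
\rho^2\le\frac{3\mu^2}{1-2\mu}\le4\mu^2 .
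\]
Condition on the projection of $Z$ onto this span. The other three factors are then determined, and the conditional mean of $\Xi_i$ has the law of $U_\rho\chi_i(G)$. By Theorem~\ref{thm:nelson},
\[
\|U_\rho\chi_i\|_4\le\|U_{\sqrt3\rho}\chi_i\|_2\le(4\mu)^{D+1}\|\chi_i\|_2\le(4\mu)^{D+1}\|\chi_i\|_4 .
\]
By H\"older's inequality, these quadruples contribute at most
\[
(4\mu)^{D+1}\Big(\sum_iq_i\Big)^4\le N^2(4\mu)^{D+1}\Big(\sum_iq_i^2\Big)^2\le\Big(\sum_iq_i^2\Big)^2 .
\]
Altogether, $\|W\|_4^2\le2\sum_iq_i^2$.

\textbf{Step 3.} \emph{The two bounds.} Combining Step~2 with \eqref{eq:second}, and applying Theorem~\ref{thm:nelson} to $P$, we get
\[
K\le3^{D/2}+2\max_i\frac{\|\chi_i\|_4}{\|\chi_i\|_2}.
\]
Next, $|\theta_0|\le\|g_\theta\|_2+\sum_{i\ge1}|\theta_i|$, because $|\phi_i|\le1$. By Cauchy--Schwarz and \eqref{eq:second},
\[
|\theta|_1\le\|g_\theta\|_2+\sum_i|\alpha_i|\le\bigg(1+\Big(2\sum_i\|\chi_i\|_2^{-2}\Big)^{1/2}\bigg)\|g_\theta\|_2 .
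\]
Both claims now follow from Lemma~\ref{lem:one}, with a sufficiently large absolute constant $B$.
\end{proof}

\end{document}
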